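# The Minimax Cost of Feature-Specific Privacy in Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Coordinate Differential Privacy (BCDP) lets a locally private mechanism protect some features more strongly than others. For least-squares regression under BCDP, an upper bound on the excess risk is known, but no matching lower bound. We determine the minimax excess risk of non-interactive protocols when $k$ of $d$ features are sensitive and the overall privacy level is at most one. The result is sharp up to universal constants, uniformly in the sample size $n$, and improves the known bound by polynomial factors. The rate can pass through a plateau and an $n^{-1/4}$ phase before it settles at $n^{-1/2}$. For large $n$, protecting a single feature costs as much as protecting all of them. We also show that interaction, which leaves the minimax rate unchanged under ordinary local privacy, can save a factor of $k$ in the number of users under BCDP, and never more.

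## 1 Introduction

Local differential privacy (LDP) gives every feature of a record the same protection. Aliakbarpour, Chaudhuri, Courtade, Fallah and Jordan [1] introduced BCDP so that a user can ask for a stricter level $\delta$ on a few features while keeping a level $\varepsilon$ on the whole record. Their mechanisms need only a bound $q$ on the dependence between coordinates.

One of their two applications is least-squares regression. Suppose that $k$ of the $d$ features are sensitive, the parameter set lies in the unit ball, and $q$ is small. Their Theorem 3 then bounds the excess risk by a constant times

$$\frac{\log d}{\sqrt n}\Big(\frac{dk}{\delta^2}+\frac{d^2}{\varepsilon^2}\Big). \tag{1}$$

This bound grows with $k$, which suggests that protecting fewer features is cheaper. It comes from a non-interactive protocol, chosen because each gradient coordinate depends on all the features. How far can (1) be improved, and is anything lost by avoiding interaction?

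**Our contributions:** We answer both questions for $\varepsilon\le1$.

- Theorem 1 gives the non-interactive minimax rate as a function of $n,d,k,\delta,\varepsilon,q$ and the radius of the parameter set, with no logarithmic gap. The optimal protocol needs five bits per user if randomness is shared.
- In the setting of (1), once $n\ge d^2/\delta^2$, the optimal rate is
$$\frac1{\sqrt n}\Big(\frac d\delta+\frac{d^{3/2}}\varepsilon\Big).$$
It does not depend on $k$. Even if every feature has its own privacy level, only the strictest one matters (Corollary 1).
- Theorem 2 gives the rate for sequentially interactive protocols, under a condition on $n$. Interaction is worth at most a factor of $k$ in the number of users, and an example on a Euclidean ball attains this factor (Corollary 2).

**Where the cost comes from:** Split the features into a sensitive part $s$ and an ordinary part $w$, and split the parameter into $(\phi,\psi)$ accordingly. The gradient contains the *cross term* $w\langle s,\phi\rangle$. Here one sensitive value multiplies every ordinary feature, so the whole vector inherits the strict privacy level.

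The server can estimate this term in full, ignore it, or estimate it only along directions in which $w$ varies strongly. Our lower bounds show that, without interaction, the best of these three choices is optimal. An interactive protocol does better because it needs the cross term only at the current $\phi$.

**Related Work:** The closest work is [1]. We use its model and its conversion from coordinate privacy to BCDP. Under uniform LDP, non-interactive regression was studied in [2, 3], and the effect of ill-conditioned designs in [4, 5]. Interaction is known to help for other locally private problems [6, 7].

Other models with unequal protection of features include per-attribute privacy [8], componentwise local privacy [9], and public or semi-sensitive features [10, 11]. Wang, Zhang and Cummings [12] study correlated features in the central model, under an assumption that limits how much one feature moves the other gradient coordinates. The cross term is precisely this effect. Auddy, Cai and Chakraborty [13] study interaction in private regression when different parties hold different features. To our knowledge, no earlier work gives a lower bound for regression under BCDP.

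Several of our tools are borrowed. Multiplying independent unbiased factors appears in [1, 3]. The halfspace sketch in Lemma 1 follows [14], and Lemma 3 is a version of the private Assouad method [14, 15]. Reducing noise by projection goes back to [16] and gives $n^{-1/4}$ rates for local linear queries [17]. Our treatment of random-order gradient descent follows [18].

**Organization:** Section 2 sets up the problem, and Section 3 describes what the privacy constraint forces and allows. Sections 4 and 5 treat non-interactive and interactive regression. The proofs are in the appendices.

## 2 Problem Formulation

A record is $x=(z,l)\in[-1,1]^{d+1}$, with $d$ features $z$ and a label $l$. A mechanism maps $x$ to a random output with law $\mu_x$.

**Definition 1 (LDP and CDP).** A mechanism is $\varepsilon$-LDP if $\mu_x\le e^\varepsilon\mu_{x'}$ for all $x,x'$. It is $c$-CDP (coordinate private) in coordinate $i$ if $\mu_x\le e^c\mu_{x'}$ whenever $x$ and $x'$ differ only in that coordinate.

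**Definition 2 (BCDP [1]).** A mechanism $M$ is $\boldsymbol\delta$-BCDP under a prior $\pi$ if, for $x\sim\pi$,

$$P\{M(x)\in E\mid x_i\in S\}\le e^{\delta_i}P\{M(x)\in E\mid x_i\in S'\}$$

for all $i$, all events $E$, and all $S,S'$ of positive probability.

Let $\mathcal P_q$ be the class of priors allowed by Assumption 1 of [1]. That is, for every feature $i\le d$ and all $S,S'$ of positive probability,

$$\mathsf{TV}(\pi_{x_{-i}\mid x_i\in S},\ \pi_{x_{-i}\mid x_i\in S'})\le q.$$

**Definition 3 (Admissibility).** A mechanism is *admissible* if it is $\varepsilon$-LDP and is $\boldsymbol\delta$-BCDP under every $\pi\in\mathcal P_q$.

This is the guarantee that the mechanisms of [1] provide. Except in Corollary 1, we take $\delta_i=\delta$ for $i\le k$ and $\delta_i=\varepsilon$ for $i>k$, where $1\le k\le d$ and $0<\delta\le\varepsilon\le1$. We write $z=(s,w)$ and $\theta=(\phi,\psi)$, with $s,\phi\in\mathbb R^k$.

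**Protocols and risk:** Each of $n$ users sends one message through an admissible mechanism, in an order set by a public random seed. In a *non-interactive* protocol, the mechanisms depend only on the seed. In an *interactive* protocol, they may also depend on earlier messages. The server outputs a point $\hat\theta$ of a compact convex set $\Theta$. Let

$$f(\theta)=\frac1{2n}\sum_{t=1}^n\big(\langle\theta,z^{(t)}\rangle-l^{(t)}\big)^2,\qquad 
\mathfrak R(\Theta)=\inf_{\text{protocols}}\ \sup_{\text{data}}\ \mathbb E\Big[f(\hat\theta)-\min_\Theta f\Big].$$

Theorem 3 of [1] bounds this risk in terms of $\max_\Theta\|\theta\|$. Accordingly, let $\mathfrak R^{\rm non}$ and $\mathfrak R^{\rm int}$ be the suprema of $\mathfrak R(\Theta)$, for the two kinds of protocol, over all $\Theta$ inside the Euclidean ball $\mathcal B(R)$.

**Notation:** The symbols $\lesssim$ and $\asymp$ hide universal constants, and $c$ denotes a sufficiently small universal constant. We assume throughout that $n$ and $d$ exceed a universal constant. Writing $\wedge$ for the minimum, set

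$$\varepsilon_*=\varepsilon\wedge\frac\delta q,\qquad L=1+R\sqrt d,\qquad a=\frac d{\delta\sqrt n},\qquad \beta=\frac{d^{3/2}}{\varepsilon_*\sqrt n},$$

$$\Lambda=\Big(\sqrt d\wedge\frac d{\varepsilon_*\sqrt n}\Big)+\Big(\sqrt k\wedge\frac{\sqrt k}{\delta\sqrt n}\Big).$$

The number $L$ bounds every residual $|\langle\theta,z\rangle-l|$.

## 3 Properties of Admissible Mechanisms

The results of this section are proved in Appendix A.

### 3.1 Admissibility forces CDP and stronger LDP

**Proposition 1.** *An admissible mechanism is $\delta$-CDP in each sensitive coordinate and is $40\varepsilon_*$-LDP.*

### 3.2 A product can be released in one bit

Call a function $\chi$ of the record a *query* if $|\chi|\le\varepsilon_*$ and changing one sensitive coordinate changes $\chi$ by at most $2\delta$. An *answer* to $\chi$ is a random $Y\in\{-100,100\}$ with mean $\chi(x)$.

**Proposition 2.** *Releasing up to six queries, chosen independently of the record, together with independent answers to them, is admissible.*

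We build queries from two scalar sketches.

**Lemma 1.** *Let $G'\sim N(0,\frac{\pi d}2I_{d-k})$. There are a random vector $G\in\mathbb R^k$ with $\mathbb EGG^\top\preceq16kI$, and functions $H,H'$ with values in $[-1,1]$, such that*

$$\mathbb E[G\,H(G,s)]=s\quad(s\in[-1,1]^k),\qquad \mathbb E[G'H'(G',w)]=w\quad(\|w\|\le\sqrt d).$$

*Changing one coordinate of $s$ changes $H(G,s)$ by at most $2/\sqrt k$.*

The protocol of [1] multiplies two privatized copies of the record, so the privacy noise enters twice. We multiply two sketches and privatize only their product.

## 4 Non-Interactive Least-Squares Regression

**Mechanism 1.** Let $\rho=\varepsilon_*\wedge\delta\sqrt k$. Draw independent copies $G_1,G_2$ of $G$ and $G_1',G_2'$ of $G'$. Put $H_i=H(G_i,s)$ and $H_i'=H'(G_i',w)$. Release these four random vectors and an answer $Y$ to each query below. The server forms the corresponding estimates.

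| Query | Estimate | Mean of the estimate |
|---|---|---|
| $\rho H_1l$ | $YG_1/\rho$ | $sl$ |
| $\rho H_1H_2/2$ | $2YG_1G_2^\top/\rho$ | $ss^\top$ |
| $\rho H_1'H_1$ | $YG_1'G_1^\top/\rho$ | $ws^\top$ |
| $\varepsilon_*H_1'l$ | $YG_1'/\varepsilon_*$ | $wl$ |
| $\varepsilon_*H_1'H_2'$ | $YG_1'G_2'^\top/\varepsilon_*$ | $ww^\top$ |

The gradient of one user's loss is

$$\big(ss^\top\phi+sw^\top\psi-sl,\quad ww^\top\psi-wl+ws^\top\phi\big). \tag{2}$$

**Algorithm 2.** Order the users uniformly at random, and let $N=\lfloor n/4\rfloor$.

1. Average the first $N$ estimates of $ww^\top$. Let $\hat W$ be nearest to this average in operator norm among positive semidefinite matrices of trace at most $d$.
2. Run projected gradient descent on $\Theta$, taking one step for each of the next $N$ users, and return the average iterate. Each step substitutes the user's estimates into (2), under one of three rules.
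   - *Keep:* use all the terms.
   - *Drop:* omit $ss^\top\phi$ and $ws^\top\phi$.
   - *Project:* project the estimate of $ws^\top\phi$ onto the eigenspaces of $\hat W$ with eigenvalue at least $a/\sqrt k$.

**Theorem 1.** *For all $R>0$ and $q\in[0,1]$,*

$$\mathfrak R^{\rm non}\asymp LR\Lambda+R^2\min\Big\{k,\ \ k^{1/4}\sqrt a+\sqrt{k\beta},\ \ a\Big\}.$$

*Algorithm 2 attains this rate with the best of its three rules. If $R\le1/\sqrt d$, the lower bound holds for $\Theta=\mathcal B(R)$.*

The proof is in Appendices B and C. The three entries of the minimum correspond to Drop, Project and Keep.

The lower bound on the second term uses two groups of users. The first group pulls $\phi$ toward a random direction $u$. In the second group, the sensitive features equal $\pm u$, and their sign is correlated with $w$ along a hidden direction $v$. Any good solution must find $v$. A non-interactive mechanism is fixed before $u$ is known, so its ability to distinguish $u$ from $-u$ is of order $\delta\sqrt k$ rather than $\delta k$.

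For large samples, the rate simplifies and extends to arbitrary feature levels. The next statement also uses Theorem 2 below.

**Corollary 1.** *Let $\delta_1\le\dots\le\delta_d\le\delta_{d+1}=\varepsilon\le1$, let $R\ge1/\sqrt d$, and let $n\ge d^2/\delta_1^2$. Then*

$$\mathfrak R^{\rm non}\asymp\mathfrak R^{\rm int}\asymp\frac{R^2d}{\sqrt n}\Big(\frac1{\delta_1}+\frac{\sqrt d}\varepsilon+\frac{q\sqrt d}{\delta_1}\Big).$$

*For all sufficiently large $n$, depending on the other parameters, the same rate holds for $\Theta=\mathcal B(R)$.*

Three remarks follow. *First,* the levels $\delta_2,\dots,\delta_d$ do not affect the rate. *Second,* BCDP is free relative to $\varepsilon$-LDP exactly when $\delta_1\gtrsim\varepsilon(q+d^{-1/2})$. *Third,* its gain over applying $\delta_1$-LDP to the whole record is of order $\min\{\sqrt d,\varepsilon/\delta_1,1/q\}$. So even with one sensitive feature and independent coordinates, the gain is at most of order $\sqrt d$.

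## 5 Interactive Least-Squares Regression

An interactive server can tell each user the current $\phi$. A sensitive feature with a small coefficient barely affects the cross term, so its contribution can be estimated in all directions. For a feature with a large coefficient, we keep only the directions where $w$ varies strongly.

**Mechanism 3.** Let $P_0$ project onto the eigenspaces of $\hat W$ with eigenvalue below $4$. For $r\ge1$, let $P_r$ project onto those with eigenvalue in $[4^r,4^{r+1})$. Set

$$T=\frac{R(1+\beta)^{1/4}}{\sqrt a},\qquad \phi^{(r)}_i=\phi_i\mathbf 1\{|\phi_i|\le2^rT\},\qquad \rho'=\frac12\Big(\delta\wedge\frac{\varepsilon_*T}{R\sqrt k}\Big).$$

In addition to running Mechanism 1, the user releases a fresh copy of $G'$ and an answer $Y$ to

$$\chi(x)=\rho'\sum_{r\ge0}H'(G',P_rw)\,\frac{\langle\phi^{(r)},s\rangle}{2^rT}.$$

In step 2 of Algorithm 2, the server estimates $ws^\top\phi$ by $(Y/\rho')\sum_r2^rT\,P_rG'$.

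**Theorem 2.** *For all $R>0$ and $q\in[0,1]$,*

$$LR\Lambda+R^2\min\{k,\sqrt a,a\}\ \lesssim\ \mathfrak R^{\rm int}\ \lesssim\ LR\Lambda+R^2\min\{k,(1+\beta)^{1/4}\sqrt a,a\}.$$

*In particular, the bounds match if $n\ge d^3/\varepsilon_*^2$ or $n\ge d^2/\delta^2$.*

When $\beta\le1$, the minima in the two theorems have the following orders.

| Range of $a$ | $(0,1]$ | $[1,\sqrt k]$ | $[\sqrt k,k^{3/2}]$ | $[k^{3/2},k^2]$ | $[k^2,\infty)$ |
|---|---|---|---|---|---|
| Non-interactive | $a$ | $a$ | $k^{1/4}\sqrt a$ | $k$ | $k$ |
| Interactive | $a$ | $\sqrt a$ | $\sqrt a$ | $\sqrt a$ | $k$ |

Under ordinary LDP, where $\delta=\varepsilon$, the term $LR\Lambda$ dominates both rates. The following separation is therefore caused by the unequal privacy levels.

**Corollary 2.**

1. *The risk $\mathfrak R^{\rm non}$ with $kn$ users is at most a constant times $\mathfrak R^{\rm int}$ with $n$ users.*
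2. *Let $d=k^3$, $\Theta=\mathcal B(k^{-1/2})$ and $\delta\le\varepsilon_*k^{-7/2}$. Throughout the range $k^2/\delta^2\le n\le k^3/\delta^2$, the non-interactive minimax risk on $\Theta$ is of order $1$, while the interactive one is of order $(k^2/(n\delta^2))^{1/4}$.*

We close with the limits of these results. A factor of at most $(1+\beta)^{1/4}$ remains open for interactive protocols with small samples, and we do not treat large $\varepsilon$. Also, as in [1], the risk is conditional on an arbitrary data set. Every data set is compatible with the model, since users may have different priors and point masses belong to $\mathcal P_0$. Our bounds do not exclude faster rates under further assumptions, such as a well-conditioned design or a prior common to all users.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Suppose $x$ and $x'$ differ in one sensitive coordinate. The uniform prior on $\{x,x'\}$ is a product measure, so it lies in $\mathcal P_q$. BCDP under this prior gives $\mu_x\le e^\delta\mu_{x'}$.

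For the second claim, we may assume $q>0$. First let $x_1\ne x_1'$. Let $U$ be uniform on $\prod_i\{x_i,x_i'\}$, and put

$$\pi=(1-q)U+q\,\mathrm{Unif}\{x,x'\}.$$

A prior of this form is used in the experiment of [1]. Its two components have the same one-dimensional marginals. Hence, given any event on coordinate $i$, the law of the other coordinates is $(1-q)U_{-i}$ plus a measure of mass $q$. Thus $\pi\in\mathcal P_q$.

Fix an output event $E$. Let $A$ and $A'$ be its probabilities when the input is drawn from $U$ conditioned on having first coordinate $x_1$ and $x_1'$, respectively. CDP gives $A'\le e^\delta A$, and LDP gives $A\le e\,\mu_{x'}(E)$. BCDP states that

$$(1-q)A+q\mu_x(E)\le e^\delta\big((1-q)A'+q\mu_{x'}(E)\big).$$

Combining these inequalities and using $\delta\le1$,

$$\mu_x(E)\le\Big(e^\delta+\frac{e(e^{2\delta}-1)}q\Big)\mu_{x'}(E)\le\Big(1+\frac{20\delta}q\Big)\mu_{x'}(E).$$

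If $x_1=x_1'$, pass through a record with a different first coordinate. So the mechanism is $(40\delta/q)$-LDP as well as $\varepsilon$-LDP. ∎

### A.2 Proof of Proposition 2

An answer takes its two values with probabilities $(1\pm\chi(x)/100)/2$. Its log-likelihood ratio between $x$ and $x'$ is therefore at most $|\chi(x)-\chi(x')|/50$. So six answers are $(\varepsilon_*/4)$-LDP, and $(\delta/4)$-CDP in each sensitive coordinate.

We use Propositions 3 and 4 of [1]. They state that an $\varepsilon'$-LDP mechanism has BCDP level at most $\varepsilon'$ in every coordinate. If it is also $c_i$-CDP in feature $i$, its level there under $\mathcal P_q$ is at most $c_i+\log(1+q(e^{\varepsilon'}-1))$. For a sensitive feature, this is at most $\delta/4+q\varepsilon_*/2\le\delta$. ∎

### A.3 Proof of Lemma 1

Take $H'(G',w)=(\|w\|/\sqrt d)\operatorname{sign}\langle G',w\rangle$. The required identity follows from $\mathbb E[g\operatorname{sign}\langle g,w\rangle]=\sqrt{2/\pi}\,w/\|w\|$ for a standard Gaussian $g$.

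Next, let $g$ be uniform on $\{\pm1\}^k$. For $s\in\{\pm1\}^k$, put $Z=\langle g,s\rangle/\sqrt k$, and let $H$ be $Z$ clipped to $[-1,1]$. By symmetry, $\mathbb E[gH]=\kappa s/\sqrt k$, where $\kappa=\mathbb E[Z^2\wedge|Z|]$ does not depend on $s$.

Since $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3$. Hence $\kappa\ge\mathbb E|Z|-1/4\ge1/4$. Set $G=\sqrt k\,g/\kappa$. For general $s\in[-1,1]^k$, average $H$ over independent unbiased roundings of the coordinates of $s$ to $\pm1$. This preserves all the stated properties. ∎

## B Upper Bounds in Theorems 1 and 2

### B.1 Biased gradient descent

Discard the constant term of the loss, so that $f(\theta)=\frac12\theta^\top\Sigma\theta-\langle b,\theta\rangle$, where $\Sigma$ and $b$ are the means of $zz^\top$ and $zl$. Let $f'$ and $\Sigma'$ be computed from $n'$ records, sampled either independently or without replacement. Since $\|zz^\top\|_F\le d$ and $\|zl\|\le\sqrt d$, a variance computation gives

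$$\mathbb E\|\Sigma'-\Sigma\|_F\le\frac d{\sqrt{n'}},\qquad \mathbb E\sup_{\mathcal B(R)}|f'-f|\le LR\sqrt{\frac d{n'}}. \tag{3}$$

Because $\varepsilon_*\le1$, we also have

$$\Lambda\ge\sqrt{n\wedge d}\,\sqrt{d/n}. \tag{4}$$

At step $t$ of the descent, the next user is uniform among those not yet used, of whom there are at least $n/2$. Let $\mathbb E_t$ denote the average over these users. Let $f_t$ be their loss, $\Sigma_t=\mathbb E_tzz^\top$ and $W_t=\mathbb E_tww^\top$.

Let $\theta^*$ minimize $f$ on $\Theta$, and let $g_t$ be the gradient estimate at the iterate $\theta_t$. Put

$$\Delta_t=\theta_t-\theta^*,\qquad B_t=\nabla f_t(\theta_t)-\mathbb E[g_t\mid\text{past}].$$

**Lemma 2.** *Let $\zeta\ge0$. Suppose that $\mathbb E\|g_t\|^2\le\Gamma^2$ and $\mathbb E[\langle B_t,\Delta_t\rangle-\frac12\Delta_t^\top\Sigma_t\Delta_t]\le\zeta$ for all $t$. With step size $R/(\Gamma\sqrt N)$, the excess risk is $\lesssim R\Gamma/\sqrt n+\zeta+LR\Lambda$.*

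*Proof.* Projection onto $\Theta$ is a contraction. Expanding $\|\Delta_{t+1}\|^2$ and telescoping therefore gives $\frac1N\sum_t\mathbb E\langle g_t,\Delta_t\rangle\le\frac52R\Gamma/\sqrt N$. Since $f_t$ is quadratic,

$$f_t(\theta_t)-f_t(\theta^*)=\langle\nabla f_t(\theta_t),\Delta_t\rangle-\tfrac12\Delta_t^\top\Sigma_t\Delta_t.$$

The expectation of this is at most $\mathbb E\langle g_t,\Delta_t\rangle+\zeta$. Replace $f_t$ by $f$ using (3) and (4), average over $t$, and use convexity. ∎

### B.2 Noise bounds

Let $V=d/\varepsilon_*+\sqrt k/\delta$, so that $k/\rho\le V$. Since $|Y|=100$, the norms of our estimates depend only on the independent vectors $G_i,G_i'$. The estimates of the first five terms in (2) have root-mean-square norms at most a constant times

$$\frac{Rk^{3/2}}\rho,\qquad\frac{Rk\sqrt d}\rho,\qquad\frac k\rho,\qquad\frac{Rd^{3/2}}{\varepsilon_*},\qquad\frac d{\varepsilon_*}.$$

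Each of these is at most $LV$. After a projection of rank $m\le d$, the estimate of $ws^\top\phi$ has root-mean-square norm

$$\lesssim\frac{R\sqrt{kdm}}\rho\le\frac{R\sqrt{dm}}\delta+LV. \tag{5}$$

We first dispose of two cases.

- If $\varepsilon_*\sqrt n\le\sqrt d$, every point of $\Theta$ has excess risk at most $2LR\sqrt d\le2LR\Lambda$.
- Otherwise, if $\delta\sqrt n\le1$, replace $s$ by zero and use only the last two estimates of Mechanism 1. This changes $f$ by at most $LR\sqrt k$, so Lemma 2 gives risk $\lesssim LR\Lambda$.

In the remaining case, $\Lambda=V/\sqrt n$ and $n\ge d$.

We next bound $\eta_t=\|\hat W-W_t\|_{\rm op}$. Given the order of the users, the first $N$ estimates of $ww^\top$ are independent. Tested against two fixed unit vectors, each has sub-exponential norm $O(d/\varepsilon_*)$. Apply Bernstein's inequality and a union bound over two $1/4$-nets of size at most $9^d$. The expected operator-norm deviation of the average from its conditional mean is then

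$$\lesssim\frac d{\varepsilon_*}\Big(\sqrt{\frac dN}+\frac dN\Big)\lesssim\beta.$$

By (3), sampling adds $O(d/\sqrt n)$, which is $O(\beta)$. Since $W_t$ is positive semidefinite with trace at most $d$, passing to $\hat W$ at most doubles the error. Hence

$$\mathbb E\eta_t\lesssim\beta. \tag{6}$$

Finally, for an orthogonal projection $\Pi$ and a function $\xi$ of the record with $|\xi|\le1$, Cauchy–Schwarz gives

$$\|\Pi\,\mathbb E_t[w\xi]\|^2\le\|\Pi W_t\Pi\|_{\rm op}\le\|\Pi\hat W\Pi\|_{\rm op}+\eta_t. \tag{7}$$

### B.3 The three non-interactive rules

By Lemma 1 and the choice of $\rho$, the five functions in Mechanism 1 are queries. So the mechanism is admissible by Proposition 2. For each rule, we apply Lemma 2 and record the cost beyond $LR\Lambda$.

**Keep.** Here $B_t=0$. By (5) with $m=d$, the cost is $O(R^2a)$.

**Drop.** Here $\Gamma\lesssim LV$ and $B_t=\Sigma_t(\phi_t,0)$. Since $\Sigma_t\succeq0$,

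$$\langle B_t,\Delta_t\rangle-\tfrac12\Delta_t^\top\Sigma_t\Delta_t\le\tfrac12\mathbb E_t\langle\phi_t,s\rangle^2\le\tfrac12R^2k.$$

The cost is $O(R^2k)$.

**Project.** Let $\lambda=a/\sqrt k$. The projection has rank at most $d/\lambda$, so by (5) the noise costs $O(R^2a/\sqrt\lambda)$. Applying (7) to the complementary projection gives $\|B_t\|\le R\sqrt{k(\lambda+\eta_t)}$. By (6) and $\|\Delta_t\|\le2R$, the total cost is

$$\lesssim R^2\big(a/\sqrt\lambda+\sqrt{k\lambda}+\sqrt{k\beta}\big)\lesssim R^2\big(k^{1/4}\sqrt a+\sqrt{k\beta}\big).$$

This proves the upper bound in Theorem 1.

### B.4 The interactive rule

**Proof of privacy:** Summing a geometric series gives

$$\sum_r\frac{|\phi_i^{(r)}|}{2^rT}\le2\Big(1\wedge\frac{|\phi_i|}T\Big).$$

So changing $s_i$ changes $\chi$ by at most $4\rho'\le2\delta$, and $|\chi|\le2\rho'\|\phi\|_1/T\le\varepsilon_*$. Thus $\chi$ is a sixth query, and Proposition 2 applies.

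**Proof of the error bound:** By Lemma 1 and the mutual orthogonality of the $P_r$, the estimate has mean $\sum_rP_rw\langle\phi^{(r)},s\rangle$. Also $\sum_r4^r\operatorname{rank}P_r\le d+\operatorname{tr}\hat W\le2d$. Its root-mean-square norm is therefore

$$\lesssim Td/\rho'\lesssim Td/\delta+LV.$$

The bias at the current $\phi$ is

$$B_t=\sum_{i\le k}\phi_i\,\Pi_i\,\mathbb E_t[ws_i],\qquad \Pi_i=\sum_{r:\ 2^rT<|\phi_i|}P_r.$$

If $|\phi_i|\le T$, then $\Pi_i=0$. Otherwise $\|\Pi_i\hat W\Pi_i\|_{\rm op}\le4\phi_i^2/T^2$, and (7) bounds the norm of the $i$-th summand by $\sqrt{4+\eta_t}\,\phi_i^2/T$. Hence $\|B_t\|\le\sqrt{4+\eta_t}\,R^2/T$.

By Lemma 2 and (6), the cost beyond $LR\Lambda$ is

$$\lesssim RTa+R^3\sqrt{1+\beta}/T=2R^2(1+\beta)^{1/4}\sqrt a.$$

Together with Keep and Drop, this proves the upper bound in Theorem 2. ∎

## C Lower Bounds in Theorems 1 and 2

### C.1 Reductions

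Let $d'=\lfloor d/3\rfloor$, and form three consecutive blocks of $d'$ features. Unused features are set to zero. We may assume $k\le d'$, since replacing $k$ by $k\wedge d'$ weakens the privacy constraint and changes the claimed rates only by constant factors.

We reduce to a *normalized problem*. Its records are $(s,w,\tilde l)\in[-1,1]^{d'}\times[-1,1]^{d'}\times[-K,K]$, where the first $k$ coordinates of $s$ are sensitive. Its loss is $\frac12(\langle\phi,s\rangle+\langle\psi,w\rangle-\tilde l)^2$, with $\|(\phi,\psi)\|\le1$. Store $s$ and $w$ in the first two blocks, and encode $\tilde l$ as follows.

- If $R\le1/\sqrt d$, take $R_0=R$, $\Theta=\mathcal B(R)$, $K=1/R$ and $l=R\tilde l$.
- Otherwise, take $R_0=R/2$ and $K=\sqrt{d'}$. Let $\Theta$ consist of the vectors whose third block is $-R_0\mathbf 1/\sqrt{d'}$ and whose remaining part has norm at most $R_0$. Put $\tilde l\,\mathbf 1/\sqrt{d'}$ in the third block of features, and set $l=0$.

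In both cases the true loss is $R_0^2$ times the normalized loss, and $\sqrt{d'}\le K\asymp L/R$.

We draw the records independently from a distribution and bound the excess of its population loss $F$. By (3), the expected empirical excess risk is at least the expected population excess risk minus $2LR\sqrt{d/n}$, in the original scale. By (4), this correction is absorbed by the lower bound of order $LR\Lambda$ once $n\wedge d$ is large. So it suffices to prove each term of the lower bounds separately for $F$.

### C.2 An information bound

All our distributions are supported on a finite set of records. For an admissible mechanism, fix one such record $x_0$ and put $h_y(x)=(d\mu_x/d\mu_{x_0})(y)$. By Proposition 1, for almost every $y$, the function $h=h_y$ satisfies

- $e^{-1}\le h\le e$;
- $|h(x)-h(x')|\le40e\,\varepsilon_*$ for all $x,x'$;
- $|h(x)-h(x')|\le e\delta$ if $x,x'$ differ in one sensitive coordinate.

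Call such a function *regular*.

Let $v$ be uniform on $\{\pm1\}^m$, and let $v^i$ be $v$ with its $i$-th sign flipped. Let $u$ be an independent auxiliary variable. Given $(u,v)$, the records have law $P_{u,v}$. Writing $Ph$ for the mean of $h$ under $P$, define

$$\mathcal E_{u,v}(h)=\sum_{i=1}^m(P_{u,v}h-P_{u,v^i}h)^2.$$

**Lemma 3.** *Assume one of the following.*

1. *$\mathcal E_{u,v}(h)\le\iota$ for all $u,v$ and all regular $h$.*
2. *The protocol is non-interactive, and $\mathbb E_{u,v}\mathcal E_{u,v}(h)\le\iota$ for all regular $h$.*

*Then every $\xi$ in the unit ball of $\mathbb R^m$ that is computed from $u$ and the transcript satisfies*

$$\mathbb E\langle\xi,v\rangle/\sqrt m\le\sqrt{en\iota/m}.$$

*Proof.* Let $\mathsf Y$ be the transcript, including the seed, and let $Q_{u,v}$ be its law. Given the past, the next message has density $P_{u,v}h_y\ge e^{-1}$ with respect to $\mu_{x_0}$. Bound each Kullback–Leibler divergence by the $\chi^2$-divergence. The divergences of this message between $v$ and $v^i$ then sum over $i$ to at most $e\int\mathcal E_{u,v}(h_y)\,d\mu_{x_0}(y)$.

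In the first case this is at most $e\iota$. In the second, the mechanism is independent of $(u,v)$, so the same bound holds on average. The chain rule gives

$$\sum_i\mathbb E\,\mathrm{KL}(Q_{u,v}\|Q_{u,v^i})\le en\iota.$$

Pinsker's inequality, independence of the signs, and convexity give, in that order,

$$\mathbb E\big(\mathbb E[v_i\mid\mathsf Y,u]\big)^2\le2I(v_i;\mathsf Y\mid u)\le2I(v_i;\mathsf Y\mid u,v_{-i})\le\mathbb E\,\mathrm{KL}(Q_{u,v}\|Q_{u,v^i}).$$

Sum over $i$ and apply Cauchy–Schwarz. ∎

Say that $v$ is *hidden* if the lemma applies with $\sqrt{en\iota/m}\le1/48$.

### C.3 The first term

Choose $m\le d'$ feature coordinates. With probability $p$, a record has label $K$ and carries on these coordinates a vector $\omega$ of independent signs with mean $v/2$. Otherwise the record is zero. Let $\xi$ be the restriction of the parameter to these coordinates. Up to an additive constant,

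$$F=\frac p2\mathbb E\langle\xi,\omega\rangle^2-\frac{pK}2\langle\xi,v\rangle.$$

At $\xi=v/(2\sqrt m)$, this is at most $pm/8-pK\sqrt m/4\le-pK\sqrt m/8$. If $v$ is hidden, its expectation at the protocol's output is at least $-pK\sqrt m/96$. The excess risk is then $\gtrsim pK\sqrt m$.

**Sensitive coordinates.** Take the $m=k$ sensitive coordinates. Flipping $v_i$ changes only the law of $\omega_i$, so $\mathcal E\le k(pe\delta)^2$. Thus $v$ is hidden for $p=1\wedge c/(\delta\sqrt n)$.

**Ordinary coordinates.** Take the $m=d'$ coordinates of $w$. The likelihood ratios of $\omega$ under $v^i$ against $v$, minus one, are centered and mutually orthogonal, with second moment $4/3$. Bessel's inequality gives $\mathcal E\le\frac43p^2\operatorname{Var}_\omega h\lesssim p^2\varepsilon_*^2$. Thus $v$ is hidden for $p=1\wedge c\sqrt m/(\varepsilon_*\sqrt n)$.

Both bounds on $\mathcal E$ hold pointwise, so they cover interactive protocols. Together they give $K\Lambda$ in the normalized problem, and hence $LR\Lambda$, up to constants.

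### C.4 The anchored construction

Fix $j\le d'$ and $p\le1/2$. Let $u$ be uniform on $\{\pm1\}^j$, padded with zeros. Let $J:\mathbb R^m\to\mathbb R^{d'}$ be a linear isometry, and put $\bar v=Jv/\sqrt m$. Suppose that, given $v$, a random pair $(\sigma,w)\in\{\pm1\}\times[-1,1]^{d'}$ satisfies

$$\mathbb E[\sigma w]=\frac\alpha{\sqrt j}\,\bar v,\qquad\mathbb E\langle\bar v,w\rangle^2\le3\alpha \tag{8}$$

for some $\alpha>0$. Under $P_{u,v}$, a record is the *anchor* $(u,0,\sqrt j)$ with probability $p$, is $(\sigma u,w,0)$ with probability $p$, and is zero otherwise.

**Lemma 4.** *If (8) holds and $v$ is hidden, the expected excess of $F$ is at least $p\alpha/48$.*

*Proof.* Put $t=\langle\phi,u\rangle/\sqrt j\in[-1,1]$. Expanding the squares,

$$\frac Fp-\frac j4=j\Big(t-\frac12\Big)^2+\alpha t\langle\bar v,\psi\rangle+\frac12\mathbb E\langle\psi,w\rangle^2.$$

At $\phi=u/(2\sqrt j)$ and $\psi=-\bar v/6$, the right side is at most $-\alpha/12+\alpha/24=-\alpha/24$. At the protocol's output, it is at least $-\alpha\langle\xi,v\rangle/\sqrt m$, where $\xi=-tJ^\top\psi$. By Lemma 3, this has expectation at least $-\alpha/48$. ∎

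For a regular $h$, write $h(\sigma u,w,0)=A_u(w)+\sigma D_u(w)$. If $j\le k$, then for every $w$,

$$|D_u(w)|\lesssim j\delta,\qquad\mathbb E_uD_u(w)^2\le\operatorname{Var}_uh(u,w,0)\lesssim j\delta^2. \tag{9}$$

The first bound changes one coordinate at a time. The second uses that $D_u$ is the odd part of $h$ in $u$, followed by the Efron–Stein inequality.

### C.5 Repeated features

Let $1\le\lambda\le j$ be an integer, and let $m=\lfloor d'/\lambda\rfloor\asymp d/\lambda$. Draw $\omega$ uniformly from $\{\pm1\}^m$. Form $w$ by repeating each entry of $\omega$ exactly $\lambda$ times and padding with zeros. Then $w=\sqrt\lambda J\omega$ for an isometry $J$. Draw $\sigma$ so that

$$\mathbb E[\sigma\mid\omega]=\sin(\langle v,\omega\rangle/\sqrt m).$$

The law of $w$ does not depend on $v$. Thus the ordinary features alone reveal nothing about $v$.

Write $\omega^S=\prod_{i\in S}\omega_i$, and expand

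$$\sin\Big(\sum_i\frac{\omega_i}{\sqrt m}\Big)=\operatorname{Im}\prod_i\big(\cos m^{-1/2}+\mathrm i\,\omega_i\sin m^{-1/2}\big)=\sum_Sc_S\,\omega^S.$$

Each singleton coefficient equals $\kappa/\sqrt m$, where

$$\kappa=\sqrt m\,\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\in[1/3,1].$$

Here we used $\sin x\ge x\sin1$ on $[0,1]$ and $(1-\frac1{2m})^{m-1}\ge\frac12$. Hence $\mathbb E[\sigma w]=\kappa\sqrt\lambda\,\bar v$. Also $\mathbb E\langle\bar v,w\rangle^2=\lambda$. So (8) holds with $\alpha=\kappa\sqrt{j\lambda}$.

Let $\nu=\sin^2(m^{-1/2})\le1/m$. The expansion gives $c_S^2\le\nu^{|S|}(1-\nu)^{m-|S|}$, and therefore

$$\sum_{S\ni i}|S|c_S^2\le\nu\big(1+(m-1)\nu\big)\le2/m.$$

Let $\hat D_u(S)$ be the Fourier coefficients of $D_u$ as a function of $\omega$. Then

$$P_{u,v}h-P_{u,v^i}h=2p\sum_{S\ni i}c_Sv^S\hat D_u(S).$$

By Cauchy–Schwarz, the square of this is at most $(8p^2/m)\sum_{S\ni i}\hat D_u(S)^2/|S|$. Summing over $i$,

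$$\mathcal E_{u,v}(h)\le\frac{8p^2}m\,\mathbb E_\omega D_u^2. \tag{10}$$

**Interactive protocols.** Take $\lambda=j=k\wedge\lceil\sqrt a\rceil$. By (10) and the first bound in (9), Lemma 3 applies with $\sqrt{n\iota/m}\lesssim pj^2/a$. So $v$ is hidden for $p=\frac12\wedge ca/j^2$. Lemma 4 gives excess risk

$$\gtrsim j\wedge\frac aj\asymp\min\{k,\sqrt a,a\}.$$

With Section C.3, this completes the proof of Theorem 2.

**Non-interactive protocols.** Take $j=k$ and $\lambda=k\wedge\lceil a/\sqrt k\rceil$. By (10) and the second bound in (9), Lemma 3 applies with $\sqrt{n\iota/m}\lesssim p\lambda\sqrt k/a$. So $v$ is hidden for $p=\frac12\wedge ca/(\lambda\sqrt k)$. Lemma 4 gives excess risk

$$\gtrsim\sqrt{k\lambda}\wedge\frac a{\sqrt\lambda}\asymp\min\{k,k^{1/4}\sqrt a,a\}. \tag{11}$$

### C.6 A hidden direction of large variance

It remains to prove a non-interactive lower bound of order $\alpha=c\min\{k,\sqrt{k\beta},a\}$. The right side of (11) is at least $1\wedge a$, so we may assume $\alpha\ge1$.

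Take $j=k$, $m=d'$, $J=I$, $p=1/2$ and $\tau=\alpha/\sqrt{km}\le1/2$. Let $\sigma$ be a uniform sign. Given $\sigma$, let $w$ consist of independent signs with mean $\sigma\tau v$. Then $\mathbb E[\sigma w]=\tau v$, and

$$\mathbb E\langle\bar v,w\rangle^2\le1+\tau^2m=1+\alpha^2/k\le2\alpha.$$

So (8) holds. Up to a term that does not depend on $v$,

$$P_{u,v}h=\frac12\sum_{|S|\text{ even}}\tau^{|S|}\hat A_u(S)v^S+\frac12\sum_{|S|\text{ odd}}\tau^{|S|}\hat D_u(S)v^S.$$

Apply Parseval's identity in $v$. The sequence $r\tau^{2r}$ decreases for integers $r\ge1$, so

$$\mathbb E_v\,\mathcal E_{u,v}(h)\le2\tau^4\operatorname{Var}A_u+\tau^2\,\mathbb ED_u^2,$$

where the moments on the right are taken over uniform $w$. Regularity gives $\operatorname{Var}A_u\lesssim\varepsilon_*^2$. After averaging over $u$ and using (9), Lemma 3 applies with

$$\frac{n\iota}m\lesssim\frac nm\big(\tau^4\varepsilon_*^2+\tau^2k\delta^2\big)\asymp\frac{\alpha^4}{k^2\beta^2}+\frac{\alpha^2}{a^2}\le c^4+c^2.$$

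Thus $v$ is hidden for small $c$, and Lemma 4 gives excess risk at least $\alpha/96$. With Section C.3 and (11), this completes the proof of Theorem 1. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

Set $\delta=\delta_1$. The class of admissible mechanisms lies between the two-level classes with $k=d$ and $k=1$. Since $a\le1$, every minimum in Theorems 1 and 2 equals $a$. Moreover, $L\asymp R\sqrt d$ and $LR\Lambda\asymp R^2(\beta+a\sqrt{k/d})$. So both classes have rate $R^2(a+\beta)$, which is the stated expression.

For $\Theta=\mathcal B(R)$, use the first encoding in Section C.1. The anchor then has true label $R\sqrt j$. If this exceeds one, divide the anchor record by $R\sqrt j$ and multiply its probability by $R^2j$. This changes neither $F$ nor $\mathcal E$, and it is allowed when $p(1+R^2j)\le1$.

Now apply Section C.5 with $\lambda=1$, twice.

- With $j=1$, we may take $p\asymp a$. This gives $R^2a$.
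- With $j=d'$, use $|D_u|\lesssim\varepsilon_*$ in (10). We may take $p\asymp d/(\varepsilon_*\sqrt n)$, which gives $R^2\beta$.

Both values of $p$ are allowed for large $n$. The sampling correction is $O(R^2d/\sqrt n)$, which $R^2\beta$ absorbs. ∎

### D.2 Proof of Corollary 2

**Part 1.** Replacing $n$ by $kn$ divides $a$ and $\beta$ by $\sqrt k$ and does not increase $\Lambda$. The minimum in Theorem 1 becomes at most

$$\min\{k,\sqrt a,a\}+\min\{k,\ k^{1/4}\sqrt\beta,\ a/\sqrt k\}.$$

The geometric mean of the last two entries, with weights $2/3$ and $1/3$, is $(a\beta)^{1/3}\le\sqrt a+\beta$. So the second minimum is at most $\min\{k,\sqrt a,a\}+(d\wedge\beta)$. Since $R^2(d\wedge\beta)\le LR\Lambda$, the claim follows from the lower bound in Theorem 2.

**Part 2.** Put $\gamma=k^2/(n\delta^2)\in[1/k,1]$. Then

$$a=k^2\sqrt\gamma\in[k^{3/2},k^2],\qquad\beta\le1,\qquad LR\Lambda\lesssim\sqrt\gamma.$$

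Theorem 2 gives an interactive upper bound of order $R^2\sqrt a=\gamma^{1/4}$. Without interaction, the output $\hat\theta=0$ has excess risk at most $1/2$.

For the lower bounds, the anchors in Section C.5 have true label $R\sqrt j\le1$, so both constructions apply directly on $\mathcal B(R)$. They give $\gamma^{1/4}$ for interactive protocols and $R^2k=1$ for non-interactive ones, up to constants. The sampling correction is $2LR\sqrt{d/n}\lesssim k\delta\le k^{-5/2}$, which is negligible against $\gamma^{1/4}\ge k^{-1/4}$. ∎
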